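# No Exact Whittle Relaxation for Restless Bandits with Preference Feedback: An Uncomputable Optimum and a Factor-Two Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Restless multi-armed bandits (RMAB) become tractable when there are many arms. Over a fixed horizon, Whittle's linear relaxation gives the limiting optimal reward per arm, even if each arm must be learned from its own rewards. We show that this principle fails for Pref-RMAB, where the decision maker sees only Bradley–Terry comparisons between activated arms. With $B$ activations and $B-1$ comparisons per epoch, the many-arm limit of the Bayes-optimal reward is *uncomputable*. This holds already for two epochs, independent priors and known transitions. Hence no effective hierarchy of relaxations converges to the optimum, and convergence in the number of arms has no computable rate. The proof embeds the undecidability theorem behind the refutation of the Aldous–Lyons conjecture into the choice of which pairs to compare. We also show what can be saved. For every horizon and every instance, a linear program and a small pool of reference arms give a policy that, with twice as many comparisons, comes arbitrarily close to or exceeds the limiting reward of any learner. The factor two is tight for this relaxation.

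## 1 Introduction

In the restless multi-armed bandit (RMAB) problem (Whittle, 1988), a decision maker (DM) activates $B$ out of $N$ Markovian arms in each epoch. Exact optimization is PSPACE-hard (Papadimitriou & Tsitsiklis, 1999), but the problem simplifies as $N$ grows. Imposing the budget only in expectation gives a linear program (LP) whose size does not depend on $N$. Over a fixed horizon, this LP is accurate to $O(1/\sqrt N)$ per arm (Brown & Smith, 2020; Zhang & Frazier, 2021). The same holds for optimal *learning* under independent priors, since each arm's posterior can be made part of its state.

Xiong et al. (2025) introduced Pref-RMAB, in which rewards are never observed and the DM sees only duels between activated arms. They rewrite the objective of the LP through comparisons with a reference arm. Their algorithm DOPL uses $B-1$ duels per epoch, and they study its regret over long horizons. This leaves open which duels a learner should request and how well the best learner performs. Both questions matter most when arms are numerous and each is compared only a few times.

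> *Does Whittle's approach survive preference feedback? Is there a relaxation that gives the performance of the best learner when there are many arms?*

We show that it survives up to a factor two in the number of duels, and that it cannot be made exact.

*First*, our main result (Theorem 2) states that no algorithm computes the many-arm limit of the optimal reward with $B-1$ duels to a requested accuracy. The hard instances have one round of duels followed by one selection. Every finite system is solvable by dynamic programming, and the same instances with scalar feedback are solved in the limit by an LP. The obstruction is the graph of duels. We construct priors under which a nearly optimal graph must encode a finite action of a free group, and then apply the theorem of Bowen, Chapman, Lubotzky and Vidick.

*Second*, we give a single-arm relaxation $W$ in which an arm duels opponents whose rewards are revealed afterwards. If $v(\gamma)$ is the limiting optimum with duel budget $\gamma$, then (Theorem 1)

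$$W(\gamma)\le v(\gamma)\le W(2\gamma).$$

The lower bound comes from an explicit policy built on the reference-arm idea of Xiong et al. The upper bound holds against all adaptive learners.

*Third*, the factor two cannot be reduced for this relaxation (Proposition 1). A duel between two uncertain arms informs the DM about both, whereas a duel with a calibrated reference informs it about one.

## 2 Preliminaries and Problem Formulation

**Notation.** We write $[k]=\{1,\dots,k\}$, $x_+=\max(x,0)$ and $\sigma(x)=1/(1+e^{-x})$. For a nonnegative vector $z$, $|z|$ is the sum of its entries.

### 2.1 Restless Bandits with Scalar Rewards

An *instance* consists of a finite state space, a horizon $H$, a list of $k$ types, and an integer $0<\beta<k$. Each type has a known initial state and a finitely supported prior on a parameter $\xi$. The parameter specifies a transition kernel for each action and a reward function $r^\xi$ with values in $[0,1]$.

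A *group* contains one arm of each type. The system has $n$ groups, so $N=kn$, and the parameters of all arms are independent. In epoch $h$ the DM observes the states $S_i^h$ and activates exactly $B=\beta n$ arms. An active arm earns $r^{\xi_i}(S_i^h)$ and a passive arm earns nothing. The arms then move independently.

Suppose the rewards of active arms are observed. Then each arm is a finite Markov decision process on its own history. The optimal expected reward lies between $nW^{\rm sc}-O(\sqrt n)$ and $nW^{\rm sc}$, where $W^{\rm sc}$ is the value of Whittle's LP (Brown & Smith, 2020; Zhang & Frazier, 2021).

### 2.2 Restless Bandits with Preference Feedback

In Pref-RMAB the rewards are hidden. Together with the active set, the DM chooses a list of at most $m$ pairs of distinct active arms. A pair may be repeated. The DM then sees conditionally independent outcomes with

$$\Pr[i\text{ beats }j]=\sigma\big(r^{\xi_i}(S_i^h)-r^{\xi_j}(S_j^h)\big).\tag{1}$$

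This is the feedback model of Xiong et al. (2025), whose algorithm uses $m=B-1$.

### 2.3 Online Setting and the Many-Arm Limit

Let $V_n(m)$ be the largest expected total reward of any policy. Against a fixed benchmark, maximizing this reward is the same as minimizing Bayesian regret. Two populations can be run separately, so Fekete's lemma gives

$$v(\gamma):=\lim_{n\to\infty}\frac{V_n(\lfloor\gamma n\rfloor)}n=\sup_n\frac{V_n(\lfloor\gamma n\rfloor)}n .$$

Since $V_{n-1}(\beta(n-1))\le V_n(B-1)\le V_n(B)$, we have $V_n(B-1)/n\to v(\beta)$.

An instance is *rational* if all its probabilities and rewards are. A real function $f$ of finite inputs is *computable* if an algorithm returns $f(x)$ to any requested accuracy. It is *enumerable from above* if an algorithm lists exactly the pairs $(x,t)$ with $t\in\mathbb Q$ and $f(x)<t$. Every computable function is enumerable from above.

## 3 The Reference-Pool Policy for Pref-RMAB

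A duel correlates the posteriors of its two arms, so relaxing the budgets no longer separates the problem. We restore separation by revealing each opponent's reward after the duel.

### 3.1 A Single-Arm Relaxation

The *record* of an arm in epoch $h$ consists of its type, its states up to $h$, its earlier actions, and its exact rewards in earlier active epochs. Let $\mathcal R_h$ be the finite set of records that have positive probability when actions are fair coin flips. For $\rho\in\mathcal R_h$, let $\nu_\rho$ be the conditional law of the current reward $r^\xi(S^h)$.

A *probe* $(\rho,t)$ costs $t\ge1$. It draws a fresh $\theta\sim\nu_\rho$, and reveals $\theta$ together with the outcomes of $t$ duels against an opponent with reward $\theta$.

A single-arm policy sees only its own states and probe results. In epoch $h$ it chooses an action $A^h\in\{0,1\}$ and, if active, a finite list of probes with records in $\mathcal R_h$. Let $D^h$ be their total cost. Define

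$$W(\gamma):=\sup_{\pi_1,\dots,\pi_k}\ \sum_{a\in[k]}\mathbb E_{\pi_a}\sum_{h=1}^HA^hr^\xi(S^h)
\quad\text{s.t.}\quad\sum_a\mathbb E_{\pi_a}A^h=\beta,\quad\sum_a\mathbb E_{\pi_a}D^h\le\gamma\quad\forall h.\tag{2}$$

Let $W_L(\gamma)$ be the value under the additional restriction $D^h\le L$. This is a finite LP in the occupancy measures of single-arm histories, and it does not depend on $n$.

**Lemma 1.** *$W$ is concave and nondecreasing. For all $n$, $m$, $\gamma$ and $L\ge 1$,*

$$V_n(m)\le nW(2m/n),\qquad W(\gamma)-W_L(\gamma)\le H^2\gamma/L.$$

### 3.2 Implementing the Relaxation

Let $(\pi_a)$ attain $W_L(\gamma)$. Set aside $n_0=\lceil n^{2/3}\rceil$ groups as a *pool* and $n_1=\lceil C_2n^{2/3}\log n\rceil$ groups as *fillers*. The other groups are *ordinary*. The constants $C_1,C_2$ are fixed in Appendix B.2. Each epoch has four steps, and all duels are submitted in one batch.

**Step 1: Pool Activation.** Activate each pool arm by a fair coin flip.

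**Step 2: Calibration.** Duel one active pool arm $\lceil C_1\log n\rceil$ times against each other active pool arm. Round each win frequency to the nearest possible value of (1), which estimates the reward differences. Fix the additive constant so that the largest estimated reward equals $\max\bigcup_{\rho\in\mathcal R_h}\operatorname{supp}\nu_\rho$. These estimates update the pool's records for the next epoch.

**Step 3: Probing.** Each ordinary arm of type $a$ follows $\pi_a$. To serve a probe $(\rho,t)$, choose a uniformly random active pool arm with record $\rho$, independently for each probe. Schedule $t$ duels against it and report its calibrated reward.

**Step 4: Filling.** Activate fillers until exactly $B$ arms are active.

If a step is impossible, or the epoch would use $\gamma n$ or more duels, act arbitrarily without duels from then on.

**Lemma 2.** *Fix the instance, $\gamma>0$ and $L$. The reference-pool policy uses fewer than $\gamma n$ duels per epoch and earns at least $nW_L(\gamma)-O(n^{2/3}\log n)$ in expectation.*

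Once the LP is solved, the work per epoch is linear in $N$.

## 4 Theoretical Guarantee

**Theorem 1.** *For every instance and every $\gamma>0$,*

$$W(\gamma)\le v(\gamma)\le W(2\gamma),\qquad W(\gamma)-v(0)\ge\tfrac12\big(v(\gamma)-v(0)\big).$$

*Moreover, $W^{\rm sc}-Ce^{-c\gamma}\le W(\gamma)\le v(\gamma)\le W^{\rm sc}$ for constants $C,c>0$ that depend on the instance.*

**Remark 1.** Up to an arbitrarily small loss per arm, the reference-pool policy with $2m$ duels has Bayesian regret no larger than that of any learner with $m$ duels. With the same number of duels, it obtains at least half of the gain that duels can provide.

One would expect stronger relaxations to close the gap in Theorem 1. Our main result says that they cannot.

**Theorem 2.** *The function that maps a rational instance to $v(\beta)=\lim_nV_n(B-1)/n$ is not enumerable from above, and hence is not computable. This holds even when $H=2$ and all arms share a known transition kernel that does not depend on the action.*

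**Corollary 1.** *No algorithm does any of the following for all rational instances.*

1. *Output a sequence of rational upper bounds on $v(\beta)$ whose infimum is $v(\beta)$.*
2. *Given $\varepsilon>0$, output an $n$ with $V_n(B-1)/n\ge v(\beta)-\varepsilon$.*
3. *Given $\varepsilon>0$, output a family of policies with $B-1$ duels whose limiting reward per group is at least $v(\beta)-\varepsilon$, together with that limit to within $\varepsilon$.*

Indeed, the first would enumerate $v(\beta)$ from above. The other two would compute it, because each $V_n$ is computable.

**Remark 2.** Item 1 excludes every effective hierarchy of LP, semidefinite or information relaxations. Item 2 excludes every convergence rate with computable constants, even $1/\log\log N$. Item 3 covers index policies with a computable fluid limit. Asymptotically optimal policies do exist, since one can solve ever larger blocks exactly. However, no algorithm can tell how large the blocks must be.

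**Proof of Theorem 2.** We use two lemmas, both proved in Appendix C.

**Counting triangles in lifts.** Let $\Gamma$ be a simple graph on $[K]$ with a rational weight $w$, of either sign, on each triangle. An *$n$-lift* $G$ replaces each vertex by $n$ copies and each edge by a perfect matching. Each triangle of $G$ inherits the weight of the triangle below it. Let $s_i(G)$ be one third of the total weight of the triangles through $i$, and set

$$\omega(\Gamma,w):=\sup_{n}\ \max_{G\text{ an }n\text{-lift}}\ \frac1n\sum_is_i(G).$$

**Lemma 3.** *The function $\omega$ is not enumerable from above, even on graphs with as many edges as vertices.*

**Two-epoch instances.** Let $\Gamma$ have $K$ vertices and $K$ edges. A *design instance* has $H=2$ and $\beta=K$. Each group has one *real* arm of each type $a\in[K]$ and $K$ *dummy* arms of type $0$. Every arm starts in state $0$ and moves to a uniformly random state in $[S]$. The reward in state $0$ is called the arm's *level*.

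- A dummy has known level $\theta_0$, and reward $1/2$ in all other states.
- A real arm of type $a$ has the *normal* level $\theta_a$ with probability $1-p-p^3$ and the *shifted* level $\theta_a'$ with probability $p$. With probability $p^3$ it has a *rare* level, uniform on a finite set $Z$ disjoint from these.
- In state $s\in[S]$, a real arm of type $a$ has reward $1/2+g_{a,s}(\zeta)$ if its level is $\zeta\in Z$, and $1/2$ otherwise.

We require every real arm to have mean level at least $\theta_0$.

The duels of epoch 1 form a multigraph $G$, called the *design*, with outcome vector $Y$. For a real arm $i$ of type $a=a(i)$, put

$$z_i(y):=\big(\Pr[Y=y\mid i\text{ has level }\zeta]\big)_{\zeta\in Z},\qquad
\Phi_a(z):=\frac{p^3}{|Z|S}\sum_{s}\langle g_{a,s},z\rangle_+,\qquad
u_i^\Phi(G):=\sum_y\Phi_a(z_i(y)).$$

In epoch 2 it is optimal to activate the real arms with posterior mean above $1/2$ and to fill up with dummies. This earns $B/2+\sum_iu_i^\Phi(G)$ in expectation. The expected reward of epoch 1 is largest when exactly the real arms are active. Let $c_0$ be $K/2$ plus the sum of the mean levels of the $K$ real types. Since a lift has $Kn$ edges,

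$$\max_{G\text{ an }n\text{-lift}}\sum_iu_i^\Phi(G)\ \le\ V_n(Kn)-nc_0\ \le\ \max_{G\text{ with at most }Kn\text{ duels}}\sum_iu_i^\Phi(G).\tag{3}$$

Let $G_i$ consist of the edges of $G$ that meet a neighbour of $i$. Subadditivity of $\Phi_a$ gives $u_i^\Phi(G)\ge u_i^\Phi(G_i)$.

**Lemma 4.** *For every rational $t>\omega(\Gamma,w)$, there are a rational design instance and rationals $\bar u_1,\dots,\bar u_K$ and $\kappa>0$ such that*

*(a) $u_i^\Phi(G_i)>\bar u_{a(i)}+\kappa s_i(G)$ for every lift $G$ and every vertex $i$ of $G$;*

*(b) $v(K)<c_0+\sum_a\bar u_a+\kappa t$.*

**Completing the proof.** For any design instance, (a) and (3) imply $v(K)\ge c_0+\sum_a\bar u_a+\kappa\omega$. Thus $\omega<t$ holds *if and only if* some rational data with $\kappa>0$ satisfy (a) and (b).

Each $G_i$ has at most $K^2+1$ vertices and consists of partial matchings between types. Completing these matchings shows that it also occurs in a $(K^2+1)$-lift. So (a) is a finite, explicit list of strict inequalities between computable reals, and it can be confirmed in finite time when it is true.

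If $v$ were enumerable from above, the same would hold for (b). A search over all rational data would then enumerate $\omega$ from above, contradicting Lemma 3. ∎

## 5 An Example: The Factor Two Is Tight

**Proposition 1.** *For every $c<2$ there is an instance with $v(\gamma)>W(c\gamma)$ for all $\gamma\in(0,1/2]$.*

*Proof.* Take one state, $H=2$, $k=2$ and $\beta=1$. Type 1 has known reward $1/2$. Type 2 has reward $1/2$ with probability $1-q$, and reward $0$ or $1$ with probability $q/2$ each. Without duels, each group earns $1$.

Let $P_0$ and $P_1$ be the laws of the observations when a given type-2 arm has reward $0$ and $1$. The best expected surplus from that arm in epoch 2 is $\frac q4\,\mathrm{TV}(P_0,P_1)$. One duel against reward $\theta$ has total variation $\sigma(1-\theta)-\sigma(-\theta)$. This is at most $\tau:=\sigma(\frac12)-\sigma(-\frac12)$, with equality at $\theta=1/2$. Total variation is subadditive over independent duels, so $W(c\gamma)\le1+c\gamma q\tau/4$.

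Now activate all type-2 arms and duel $\lfloor\gamma n\rfloor$ disjoint pairs. Both arms of each pair obtain total variation at least $(1-q)\tau$. Hence $v(\gamma)\ge1+2(1-q)\gamma q\tau/4$. Choose $q>0$ with $2(1-q)>c$. ∎

## 6 Conclusion

With scalar rewards, the many-arm limit of optimal learning in restless bandits is the value of an LP. With $B-1$ comparisons per epoch, the same limit is uncomputable. Calibrated reference arms restore the LP at the price of doubling the number of comparisons.

### Limitations

The results are Bayesian, with a fixed horizon and finitely many types. They do not address worst-case regret as the horizon grows, and the LP for $W_L$ can be exponentially large in $H$ and $L$. Theorem 2 concerns arbitrary accuracy: its instances have many types and very small value gaps, so it does not rule out improving the factor two by another method. Its proof also uses that the duels of an epoch are chosen together. We leave sequentially chosen duels open.

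## A Related Work

**Restless Bandits with Many Arms.** Finite-horizon tightness of Whittle's LP was established and sharpened by Hu & Frazier (2017), Brown & Smith (2020) and Zhang & Frazier (2021). Hong et al. (2026) give recent rates for average rewards. In these works, arms interact only through budgets. Our upper bound combines Whittle's relaxation with the classical device of giving the controller extra information (Brown et al., 2010).

**Preference Feedback and Comparison Designs.** Dueling bandits (Yue et al., 2012) and their subset versions (Saha & Gopalan, 2019) have no states. The Pref-RMAB model, the budget of $B-1$ duels and the use of a reference arm come from Xiong et al. (2025). We do not use their regret analysis. Optimal comparison graphs for classical design criteria are studied by Bailey & Cameron (2011) and Röttger et al. (2022). Our use of sublinear functions to value experiments follows Blackwell (1953).

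**Undecidability.** Undecidability in partially observed control is classically obtained from an unbounded horizon (Madani et al., 2003). Here the horizon is two. Csóka (2011) proved undecidability of exact questions about sparse graph limits. We need the inapproximability theorem of Bowen et al. (2024a;b), which builds on Ji et al. (2020). Lyons et al. (2025) used it to show that bounded-degree regularity has no computable bound, and item 2 of Corollary 1 is an analogue of their result. In those problems the local test may be chosen freely. Our task is to realize such a test when the only interaction is (1) and the only constraint on the graph is its number of edges.

## B Proofs of Lemmas in Section 3 and of Theorem 1

### B.1 Proof of Lemma 1

Monotonicity is clear. Concavity follows by mixing policies.

Fix a policy for the $n$-group system and an arm $i$. Actions and duel outcomes depend on the parameters only through states and active rewards, and the records contain both. Condition on $\xi_i$, all records and all past duel outcomes. By Bayes' rule, the parameters $\xi_j$ with $j\ne i$ are then independent, and the law of $\xi_j$ depends only on its own record $\rho_j$. The same is true after the current active rewards are appended.

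A single-arm controller for $i$ can therefore simulate the whole system by keeping records for the other arms:

- If the policy schedules $t\ge1$ duels between $i$ and $j$, it buys the probe $(\rho_j,t)$ and uses the revealed value as the reward of $j$.
- It draws the rewards of the remaining active arms $j\ne i$ from $\nu_{\rho_j}$, and the remaining duel outcomes from (1).
- It draws the next state of each $j\ne i$ from its conditional law given the updated record.

The simulation has the same law as the real system, and its probe cost is the number of duels involving $i$. These costs sum over $i$ to at most $2m$ in each epoch. Let $\pi_a$ run the controller of a uniformly random arm of type $a$. Then $(\pi_a)$ is feasible for $W(2m/n)$ and earns $1/n$ of the system's reward.

For the last claim, follow a feasible $\pi_a$ until it first requests $D^h>L$. From then on, buy no probes. Take the actions that $\pi_a$ would take on a fictitious continuation, drawn from its conditional law given the history. The law of the actions is unchanged and the cost does not increase. By Markov's inequality, the switching probabilities sum over types to at most $H\gamma/L$. Each switch loses at most $H$. ∎

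### B.2 Proof of Lemma 2

First consider an ideal process with exact calibration and no budgets. The pool evolves independently of the other arms. For $\rho\in\mathcal R_h$ and $\theta\in\operatorname{supp}\nu_\rho$, count the active pool arms with record $\rho$ and reward $\theta$. This count is binomial with $n_0$ trials and success probability $c_\rho\nu_\rho(\theta)$, where $c_\rho>0$ does not depend on $n$.

By Hoeffding's inequality, with probability $1-O(1/n)$ all these counts are within $\sqrt{n_0\log n}$ of their means. Condition on such a pool trajectory, with $n$ large. The empirical reward law $\hat\nu_\rho$ of each record has the same support as $\nu_\rho$. It is within $O(\delta)$ of $\nu_\rho$ in total variation, where $\delta=\sqrt{\log n/n_0}$.

Given the pool, the $n'=n-n_0-n_1$ ordinary groups are i.i.d. Each runs $(\pi_a)$ with $\hat\nu_\rho$ in place of $\nu_\rho$ and makes at most $kHL$ probes. Its expected reward, activations and costs are therefore within $O(\delta)$ of their LP values. By Hoeffding's inequality again, with probability $1-O(1/n)$ the ordinary groups request $\beta n'\pm O(n\delta)$ activations and at most $\gamma n'+O(n\delta)$ duels in every epoch.

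Both $n\delta$ and $n_0$ are $o(n_1)$. The fillers must therefore supply $\beta n_1+o(n_1)$ activations, which is possible because $0<\beta<k$.

There are finitely many possible reward differences. For large $C_1$, Step 2 finds all of them with probability $1-O(1/n)$. Its additive constant is correct because the supports agree. The number of duels per epoch is at most

$$\gamma n-\gamma n_1+o(n_1)+kn_0\lceil C_1\log n\rceil,$$

which is below $\gamma n$ when $C_2$ is large.

The real and ideal processes thus agree with probability $1-O(1/n)$. The expected reward is at least $n'(W_L(\gamma)-O(\delta))-O(1)$. ∎

### B.3 Proof of Theorem 1

Lemma 1 gives $v(\gamma)\le W(2\gamma)$ and $v(0)\le W(0)$. Lemma 2 gives $v(\gamma)\ge W_L(\gamma)$, and we let $L\to\infty$. By concavity,

$$2W(\gamma)\ge W(0)+W(2\gamma)\ge v(0)+v(\gamma).$$

Duels can be simulated from scalar rewards, so $v(\gamma)\le W^{\rm sc}$. Conversely, for large $\gamma$, one probe of cost $\lfloor\gamma/k\rfloor$ identifies an active arm's reward except with probability $e^{-\Omega(\gamma)}$. Run the optimal single-arm policies for scalar feedback on these estimates. Expected rewards and activation counts change by $e^{-\Omega(\gamma)}$. Since $0<\beta<k$, mixing in an open-loop policy with weight $e^{-\Omega(\gamma)}$ restores the equality constraints in (2). Enlarging $C$ covers small $\gamma$. ∎

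## C Proofs of the Lemmas for Theorem 2

### C.1 Proof of Lemma 3

Let $\mathcal K$ be a finite subset of a finitely generated free group, and let $\mathcal T:\{0,1\}^{\mathcal K}\to\mathbb Q$. Define

$$\operatorname{val}(\mathcal T):=\sup\ \frac1{|X|}\sum_{x\in X}\mathcal T\big((\mathbf 1[gx=x])_{g\in\mathcal K}\big),$$

where the supremum is over actions of the group on finite nonempty sets $X$. We use the following result.

**Theorem 3** (Bowen et al., 2024a;b; see Lyons et al., 2025, Theorem 8). *From a Turing machine one can compute $(\mathcal K,\mathcal T)$ and a rational $\lambda>0$ such that $\operatorname{val}(\mathcal T)=1$ if the machine halts and $\operatorname{val}(\mathcal T)\le1-\lambda$ otherwise.*

In particular, $\operatorname{val}$ is not enumerable from above. We reduce it to $\omega$ in two steps.

**From tests to fixed-point fractions.** Let $\operatorname{fix}(g)$ be the fraction of points fixed by $g$. Following Bowen et al., we store bits using an involution without fixed points. Add free generators $J$ and $t_g$ for $g\in\mathcal K$, and define

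$$\begin{aligned}
e_*&=\operatorname{fix}(J)+1-\operatorname{fix}(J^2),\\
e_g&=1-\operatorname{fix}(t_g)-\operatorname{fix}(J^{-1}t_g)+\operatorname{fix}(J)+\operatorname{fix}(J^{-1}g),\\
e_g'&=\operatorname{fix}(t_g)+\operatorname{fix}(g)-2\operatorname{fix}(t_g^{-1}g)+2e_g .
\end{aligned}$$

These are upper bounds on the fractions of points $x$ that violate, respectively:

1. $Jx\ne x$ and $J^2x=x$;
2. $t_gx\in\{x,Jx\}$ and $gx\ne Jx$;
3. $t_gx=x$ if and only if $gx=x$.

The first two bounds follow from inclusion–exclusion. For the third, a point that satisfies condition 2 and $t_gx=gx$ is fixed by both $t_g$ and $g$. So the fraction fixed by both is at least $\operatorname{fix}(t_g^{-1}g)-e_g$.

Let $e\ge0$ be the sum of all these quantities. For all but a fraction $2e$ of points, both $x$ and $Jx$ satisfy every condition. At such a point each $t_g$ preserves the pair $\{x,Jx\}$, and swaps it exactly when $gx\ne x$. For $E\subseteq\mathcal K$, let $t_E=\prod_{g\in E}t_g$ in a fixed order. Then

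$$2\cdot\mathbf 1[t_Ex=x]-1=(-1)^{\#\{g\in E\,:\,gx\ne x\}}.$$

Expand $\mathcal T$ in these parity functions, with rational coefficients $\hat{\mathcal T}_E$, and set

$$F:=\sum_E\hat{\mathcal T}_E\big(2\operatorname{fix}(t_E)-1\big)-4e\sum_E|\hat{\mathcal T}_E|.$$

Every finite action has $F\le\operatorname{val}(\mathcal T)$.

Conversely, extend an action on $X$ to $X\times\{\pm1\}$, acting trivially on the sign. Let $J$ flip the sign, and let $t_g$ flip it exactly when $gx\ne x$. Then $e=0$ and $F$ equals the average of $\mathcal T$. Hence $\sup F=\operatorname{val}(\mathcal T)$. Since $\operatorname{fix}(1)=1$, we may write $F=\sum_gf_g\operatorname{fix}(g)$ with finitely many rational $f_g$.

**From fixed-point fractions to triangles.** Let $\mathcal W$ consist of the identity, the generators, their inverses, and all prefixes of the words in $F$. We build a simple graph with group labels on its oriented edges. Reversing an edge inverts its label.

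- For each $g\in\mathcal W$, create an edge $(x_g,y_g)$ with label $g$ on new vertices.
- For each relation $gg'=g''$ within $\mathcal W$, create a triangle on new vertices $x,y,z$. Label $(x,y),(y,z),(x,z)$ by $g,g',g''$.
- Tie each of these three edges to the edge from the first step that has the same label. To tie $(x,y)$ to $(x_g,y_g)$, add new vertices $x',y'$. Join $x'$ to $x$ and $x_g$, and $y'$ to $y$ and $y_g$, with label $1$. Add $(x',y),(x',y'),(x',y_g)$ with label $g$.
- Add a vertex $o$, joined to all other vertices with label $1$.

Call a triangle *flat* if its labels multiply to $1$ around it, and let $T$ be the number of flat triangles. Give flat triangles weight $M$ and all others weight $0$. Then add $f_g$ to the weight of $ox_gy_g$.

A lift assigns a permutation $\tau_{xy}$ of $[n]$ to each oriented edge, mapping the copies of $y$ to the copies of $x$. It has $n\operatorname{fix}(\tau_{xy}\tau_{yz}\tau_{zx})$ triangles over $xyz$. Any finite action defines a lift through the labels, so $\omega\ge MT+\sup F$.

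Conversely, take any lift and renumber the copies so that all edges at $o$ carry the identity. Let $\varepsilon$ be the sum of $1-\operatorname{fix}(\tau_{xy}\tau_{yz}\tau_{zx})$ over flat triangles, and put $\tau_g:=\tau_{x_gy_g}$. The normalized weight of the lift is

$$MT-M\varepsilon+\sum_gf_g\operatorname{fix}(\tau_g).$$

Write $\approx$ for equality up to $O(\varepsilon)$ in the normalized Hamming metric, which is invariant under left and right multiplication. The flat triangles at $o$ show that every edge labelled $1$ carries a permutation $\approx\mathrm{id}$. Each tie then gives

$$\tau_{xy}\approx\tau_{x'y}\approx\tau_{x'y'}\approx\tau_{x'y_g}\approx\tau_g.$$

Thus $\tau_g\tau_{g'}\approx\tau_{g''}$ for every relation. In particular $\tau_1\approx\mathrm{id}$, and $\tau_{s^{-1}}\approx\tau_s^{-1}$ for generators $s$. By induction on word length, $\tau_g$ is within $O(\varepsilon)$ of the image of $g$ under the action $s\mapsto\tau_s$.

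So $\sum_gf_g\operatorname{fix}(\tau_g)\le\sup F+C\varepsilon$, where $C$ is computable from $F$ and does not depend on $M$. Any integer $M\ge C$ gives $\omega=MT+\operatorname{val}(\mathcal T)$.

The graph is connected and has a cycle, so it has at least as many edges as vertices. Adding isolated vertices makes the two numbers equal. ∎

### C.2 Forcing the Degrees

Fix $(\Gamma,w)$ for the rest of the appendix. We first work with continuous convex, positively homogeneous functions $\phi$ on $\mathbb R_+^Z$, and convert them to the form $\Phi_a$ at the end. For any observation $Y$, the *value* to arm $i$ is $\sum_y\phi(z_i(y))$. We use two facts.

**(F1)** We have $\sum_yz_i(y)=\mathbf 1$. Hence a linear $\phi$ has the same value for every observation. Also, any positively homogeneous function bounded by $C$ on the simplex has value at most $C|Z|$ in absolute value.

**(F2)** By subadditivity, forgetting part of the observation cannot increase the value. By homogeneity, the value is unchanged if the forgotten part is conditionally independent of the level of $i$ given the rest.

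For $d\in\mathbb N^{\{0,\dots,K\}}$, let $U^\phi(d)$ be the value of observing $d_b$ independent duels against the known level $\theta_b$, for each $b$. Let $d_a^*$ be the indicator vector of the neighbours of $a$ in $\Gamma$. The next lemma gives prices under which type $a$ strictly prefers exactly these opponents.

**Lemma 5.** *There are a set $Z\subset[0,\frac14]$ of $2K+2$ rationals, rationals $\frac13<\theta_0<\dots<\theta_K<\frac34$, and positive numbers $g_0$, $\Lambda$ and $(\lambda_{ab})_{0\le a,b\le K}$ with $\lambda_{ab}+\lambda_{ba}=\Lambda$, for which the following holds. Each $a\in[K]$ has a continuous convex, positively homogeneous function $\phi_a^0$, smooth on the open orthant, such that for all $d$,*

$$U^{\phi_a^0}(d)\le U^{\phi_a^0}(d_a^*)+\langle\lambda_a,d-d_a^*\rangle-2g_0\|d-d_a^*\|_1 .$$

*Proof.* Choose $Z=\{\zeta_j,\zeta_j':0\le j\le K\}$ so that these points and the midpoints $(\zeta_j+\zeta_j')/2$ are all distinct. Consider one duel against level $\theta$. The Hellinger affinity $\sum_y\sqrt{\Pr[y\mid\zeta_j]\Pr[y\mid\zeta_j']}$ equals $e^{-c_j(\theta)}$, where

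$$c_j(\theta)=\tfrac12\log(e^{\zeta_j}+e^\theta)+\tfrac12\log(e^{\zeta_j'}+e^\theta)-\log\big(e^{(\zeta_j+\zeta_j')/2}+e^\theta\big)>0 .$$

The derivatives of the $c_j$ with respect to $e^\theta$ are nonzero rational functions with disjoint sets of poles. So the $c_j$ are linearly independent analytic functions, and their Wronskian is nonzero at some rational $\theta_0\in(\frac13,\frac12)$.

Put $\theta_b=\theta_0+bh_0$ for a small rational $h_0>0$, and consider the linear system

$$\sum_jx_jc_j(\theta_b)=1,\qquad 0\le b\le K.$$

Written in divided differences, it has right side $(1,0,\dots,0)$. As $h_0\to0$, its matrix tends to the Wronskian matrix with rows divided by factorials. Hence for small $h_0$ the matrix $(c_j(\theta_b))$ is invertible and the solution $x$ stays bounded.

Let $f=\sum_jc_j$. Fix $h_0<1/(4K)$ so small that all $\alpha_{aj}:=1+(f(\theta_0)-f(\theta_a))x_j$ are positive. Define

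$$\lambda_{ab}:=\sum_j\alpha_{aj}c_j(\theta_b)=f(\theta_b)+f(\theta_0)-f(\theta_a).$$

These numbers are positive, and $\lambda_{ab}+\lambda_{ba}=2f(\theta_0)=:\Lambda$.

With $\mathbf c_j=(c_j(\theta_b))_b$, set

$$\phi_a^0(z):=-\sum_j\alpha_{aj}\,e^{\langle\mathbf c_j,d_a^*\rangle}\sqrt{z(\zeta_j)z(\zeta_j')} .$$

Affinities multiply over independent duels. Writing $t_j=\langle\mathbf c_j,d-d_a^*\rangle$, we obtain

$$U^{\phi_a^0}(d_a^*)+\langle\lambda_a,d-d_a^*\rangle-U^{\phi_a^0}(d)=\sum_j\alpha_{aj}\big(e^{-t_j}-1+t_j\big).$$

The right side is a nonnegative convex function of real $d$. By invertibility it vanishes only at $d_a^*$. Let $2g_0>0$ be its minimum over all $a$ and all real $d$ with $\|d-d_a^*\|_1=1$. Convexity gives the claim whenever $\|d-d_a^*\|_1\ge1$, which covers every integer $d\ne d_a^*$. ∎

### C.3 Detecting Triangles

We now add a small but sharply curved term to $\phi_a^0$. It responds to correlation between the posteriors of two opponents of an arm. To leading order, such correlation is present exactly when those opponents have dueled each other.

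Choose distinct rational shifted levels $\theta_1',\dots,\theta_K'\in(\frac34,1]$. Fix a type $a$ with neighbourhood $\mathcal N$ in $\Gamma$. For outcomes $y\in\{0,1\}^{\mathcal N}$ and opponent levels $\mathbf t=(t_b)_{b\in\mathcal N}$, define the likelihood vector

$$\mathbf L_{y,\mathbf t}(\zeta):=\prod_{b\in\mathcal N}\frac{e^{y_b\zeta+(1-y_b)t_b}}{e^\zeta+e^{t_b}},\qquad\zeta\in Z.$$

Write $\mathbf L_y$ when all opponents are normal, and $\mathbf L_{y,b}$ when $b$ is shifted and the others are normal.

Expand in partial fractions in $x=e^\zeta$. Then $\mathbf L_y$ lies in the span of $1$ and the functions $1/(x+e^{\theta_c})$. The vector $\mathbf L_{y,b}$ is an element of that span plus $\varrho_{y,b}/(x+e^{\theta_b'})$. Since $\theta_b'>\theta_c$ for all $c$, the residue $\varrho_{y,b}$ is nonzero with sign $(-1)^{|y|+|\mathcal N|-1}$. In particular,

$$\varrho_{y,b}\,\varrho_{y,c}>0\qquad\text{for all }b,c\in\mathcal N.\tag{4}$$

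The $2K+1$ functions $1$, $1/(x+e^{\theta_c})$ and $1/(x+e^{\theta_c'})$, for $c\in[K]$, are linearly independent on $Z$. Indeed, a nontrivial combination has at most $2K$ zeros.

For each triangle $abc$ of $\Gamma$, put $\sigma_{bc}=\sigma(\theta_b-\theta_c)$ and

$$\chi_{bc}:=\frac{\big(\sigma(\theta_b'-\theta_c)-\sigma_{bc}\big)\big(\sigma(\theta_b-\theta_c')-\sigma_{bc}\big)}{\sigma_{bc}(1-\sigma_{bc})}\ne0 .$$

Choose a linear functional $\ell=\ell_{a;bc}$ on $\mathbb R^Z$ as follows. It equals $1$ on $1/(x+e^{\theta_b'})$, takes a free value on $1/(x+e^{\theta_c'})$, and vanishes on the other $2K-1$ functions. Thus $\ell(\mathbf L_y)=0$, and $\ell(\mathbf L_{y,b'})=0$ for $b'\notin\{b,c\}$. By (4), the free value can be set so that

$$\chi_{bc}\sum_y\frac{\ell(\mathbf L_{y,b})\,\ell(\mathbf L_{y,c})}{|\mathbf L_y|}=\frac{w(abc)}3.\tag{5}$$

For $0<\eta\le1$, define

$$\phi_a(z):=\phi_a^0(z)+\epsilon\sum_{\text{triangles }abc\text{ at }a}\sqrt{\ell_{a;bc}(z)^2+\eta^2|z|^2}.$$

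Write $U_a=U^{\phi_a}$ and $u_i(G)=\sum_y\phi_{a(i)}(z_i(y))$. The square roots are bounded on the simplex uniformly in $\eta$. By (F1) and Lemma 5, we can fix $\epsilon>0$ so small that for all $\eta$, $a$ and $d$,

$$U_a(d)\le U_a(d_a^*)+\langle\lambda_a,d-d_a^*\rangle-g_0\|d-d_a^*\|_1.\tag{6}$$

Only $\eta$ and $p$ remain free. From now on, constants in $O(\cdot)$ do not depend on $\eta$, $p$, $n$ or the design. Constants in $O_\eta(\cdot)$ may depend on $\eta$.

In a design, let $d_i$ count the duels of arm $i$ by opponent type. Call $i$ *regular* if it is real and $d_i=d_{a(i)}^*$. All neighbours of a regular arm are real.

**Lemma 6.** *Let $\kappa=\epsilon p^2/\eta$. There are numbers $\bar u_a=U_a(d_a^*)+O_\eta(p)$, independent of the design, with the following property. If $i$ and its neighbours are regular, and all arms at distance two from $i$ have degree at most $K$, then*

$$u_i(G)=\bar u_{a(i)}+\kappa s_i(G)+O(p^2)+O_\eta(p^3).$$

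*Proof.* Let $a=a(i)$, and let $Y'$ be the outcomes of all duels not involving $i$. Let $\mu$ be the posterior law, given $Y'$, of the levels of the neighbours of $i$. The level of $i$ is independent of $Y'$ and the other levels jointly. By homogeneity,

$$u_i(G)=\mathbb E\,\Upsilon(\mu),\qquad\Upsilon(\mu):=\sum_y\phi_a\Big(\sum_{\mathbf t}\mu(\mathbf t)\mathbf L_{y,\mathbf t}\Big).$$

The function $\Upsilon$ depends only on $a$ and $\eta$. It is smooth on the closed simplex, because all likelihood vectors are strictly positive.

*The posterior.* Changing the level of an arm of degree at most $K$ changes the likelihood of $Y'$ by a factor at most $e^K$. So, whatever $Y'$ and the other levels are, such an arm is shifted with conditional probability $O(p)$ and rare with conditional probability $O(p^3)$. Any two such arms are both non-normal with posterior probability $O(p^2)$.

For a neighbour $j$ of $i$, define

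$$R_j:=\prod_{j'\sim j,\ j'\ne i}\frac{\Pr[Y_{jj'}\mid\theta'_{a(j)},\theta_{a(j')}]}{\Pr[Y_{jj'}\mid\theta_{a(j)},\theta_{a(j')}]}.$$

Consider the event that all arms within distance two of $i$, other than $i$ and $j$, are normal. It has posterior probability $1-O(p)$. Given this event, the posterior odds of shifted to normal for $j$ are $pR_j/(1-p-p^3)$.

Let $\mathbf e_0$ be the point mass where all neighbours are normal, and $\mathbf e_b$ the point mass where only the neighbour of type $b$ is shifted. The preceding estimates give, uniformly in $Y'$,

$$\mu=\mathbf e_0+p\sum_{j\sim i}R_j(\mathbf e_{a(j)}-\mathbf e_0)+O(p^2).$$

The prior $\bar\mu=\mathbb E\mu$ has the same expansion with every $R_j$ replaced by $1$.

*The expansion.* Expand $\Upsilon$ around $\bar\mu$. The linear term has mean zero, so

$$u_i(G)=\Upsilon(\bar\mu)+\frac{p^2}2\sum_{j,j'\sim i}Q_{a(j)a(j')}\,\mathbb E\big[(R_j-1)(R_{j'}-1)\big]+O_\eta(p^3),\tag{7}$$

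where

$$Q_{bc}:=\sum_y\nabla^2\phi_a(\mathbf L_y)\big[\mathbf L_{y,b}-\mathbf L_y,\ \mathbf L_{y,c}-\mathbf L_y\big].$$

At a further cost of $O_\eta(p^3)$, we may compute the expectations in (7) with all arms within distance two normal. The duels are then independent, and every factor of $R_j$ has mean one. There are three cases.

- If $j=j'$, the expectation depends only on $a$ and $a(j)$, because $j$ is regular. Define $\bar u_a$ as $\Upsilon(\bar\mu)$ plus these diagonal terms. Since $\Upsilon(\mathbf e_0)=U_a(d_a^*)$, it has the stated size.
- If $j\ne j'$ are not adjacent, then $R_j$ and $R_{j'}$ involve disjoint duels. The expectation is zero.
- If $j$ and $j'$ are adjacent, with types $b$ and $c$, then $abc$ is a triangle of $\Gamma$ and they share exactly one duel. The expectation is $\chi_{bc}$, by the identity

$$\frac{p_1p_2}{s}+\frac{(1-p_1)(1-p_2)}{1-s}-1=\frac{(p_1-s)(p_2-s)}{s(1-s)}.$$

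It remains to evaluate $Q_{bc}$ for $b\ne c$. The function $\phi_a^0$ contributes $O(1)$. At a point with $\ell(z)=0$, the Hessian of $\sqrt{\ell(z)^2+\eta^2|z|^2}$ is $\ell\otimes\ell/(\eta|z|)$. So among the added terms only that of the triangle $abc$ contributes, and (5) gives

$$Q_{bc}\chi_{bc}=\frac\epsilon\eta\cdot\frac{w(abc)}3+O(1).$$

Each triangle through $i$ appears twice in (7), which proves the lemma. ∎

### C.4 Proof of Lemma 4

**Bounding an arbitrary design.** Let $G$ have at most $Kn$ duels, and put

$$\Delta:=\sum_{i\text{ real}}\|d_i-d_{a(i)}^*\|_1.$$

Call a real arm *good* if every arm within distance two of it, including itself, is regular. Call it *bad* otherwise.

Every bad arm reaches an irregular real arm by a path of length at most two whose other vertices are regular. An irregular real arm $j$ has $|d_j|\le(K+1)\|d_j-d_{a(j)}^*\|_1$, and regular arms have degree at most $K$. Therefore

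$$\sum_{i\text{ bad}}(1+|d_i|)=O(\Delta).\tag{8}$$

For a bad arm $i$ of type $a$, reveal the levels of all other arms. With probability at least $1-2p|d_i|$, each opponent of type $b$ has level $\theta_b$. By (F1) and (F2), $u_i(G)\le U_a(d_i)+O(p|d_i|)$. Then (6) gives

$$u_i(G)\le\bar u_a+\langle\lambda_a,d_i-d_a^*\rangle-g_0\|d_i-d_a^*\|_1+O_\eta(p)(1+|d_i|).\tag{9}$$

A duel between two real arms contributes exactly $\Lambda$ to $\sum_{i\text{ real}}\langle\lambda_{a(i)},d_i\rangle$, and any other duel contributes less. This sum is thus at most $\Lambda Kn$. Since $\Gamma$ has $K$ edges, $\sum_{i\text{ real}}\langle\lambda_{a(i)},d_{a(i)}^*\rangle=\Lambda Kn$. Good arms have $d_i=d_{a(i)}^*$, so the price terms in (9) have nonpositive sum over bad arms.

Next keep only the duels between regular arms. They form a partial matching over each edge of $\Gamma$, so they extend to an $n$-lift $G'$. A good arm and its neighbours have the same duels in $G$ and $G'$. By (8),

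$$\sum_{i\text{ good}}s_i(G)\le\sum_is_i(G')+O(\Delta)\le n\omega+O(\Delta).$$

Summing Lemma 6 over good arms and (9) over bad arms now yields

$$\sum_iu_i(G)\le n\Big(\sum_a\bar u_a+\kappa\omega\Big)+Kn\big(O(p^2)+O_\eta(p^3)\big)+\big(O_\eta(p)-g_0\big)\Delta.\tag{10}$$

**Choosing the parameters.** Let $\delta=(t-\omega)/(6K)$, and recall that $\kappa=\epsilon p^2/\eta$. First choose $\eta$ so that the $O(p^2)$ errors in Lemma 6 and (10) are at most $\kappa\delta/2$. Then choose a rational $p>0$ so small that:

- the $O_\eta(p^3)$ errors are at most $\kappa\delta/2$;
- the coefficient of $\Delta$ in (10) is negative;
- every real arm has mean level above $\theta_0$.

Lemma 6 applies to $G_i$ whenever $G$ is a lift. We obtain

$$\begin{aligned}
u_i(G_i)&\ge\bar u_{a(i)}+\kappa\big(s_i(G)-\delta\big)&&\text{for all lifts }G,\\
\sum_iu_i(G)&\le n\Big(\sum_a\bar u_a+\kappa(\omega+K\delta)\Big)&&\text{for all designs with at most }Kn\text{ duels}.
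\end{aligned}\tag{11}$$

**Realizing the values by rewards.** We use the identities

$$-\sqrt{xy}=\frac14\int_0^\infty\big((x-sy)_+-x\big)s^{-3/2}\,ds\quad(x,y\ge0),\qquad
\sqrt{x^2+y^2}=\frac12\int_0^{2\pi}(x\cos s+y\sin s)_+\,ds .$$

For $x,y\in[0,1]$, the first integrand is at most $\min(1,s)s^{-3/2}$ in absolute value. So both integrals are uniformly approximated by finite Riemann sums on the relevant bounded sets. Hence there are rational vectors $\tilde g_{a,1},\dots,\tilde g_{a,S}$ and linear functions $l_a$ with

$$\Big|\phi_a(z)-l_a(z)-\sum_s\langle\tilde g_{a,s},z\rangle_+\Big|\le\frac{\kappa\delta}{|Z|}\qquad\text{on the simplex}.$$

Padding with zero vectors makes $S$ the same for all types. Divide all $\tilde g_{a,s}$ by one large integer to obtain vectors $g_{a,s}$ with entries in $[-\frac12,\frac12]$. This defines a rational design instance.

By (F1), the linear functions only shift the numbers $\bar u_a$, and the approximation changes each value by at most $\kappa\delta$. Passing to $\Phi_a$ multiplies all values by one positive constant. After shifting and rescaling $\bar u_a$ and $\kappa$ accordingly, (11) holds for $u_i^\Phi$ with $2\delta$ in place of $\delta$.

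Finally, lower each $\bar u_a$ by $3\kappa\delta$. The first line of (11) gives (a). The second line and (3) give

$$v(K)\le c_0+\sum_a\bar u_a+\kappa(\omega+5K\delta)<c_0+\sum_a\bar u_a+\kappa t,$$

which is (b). Conditions (a) and (b) amount to finitely many strict inequalities, so $\bar u_a$ and $\kappa$ may be replaced by nearby rationals. ∎
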